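# The Price of Bolt-on Differential Privacy: One Noise Draw Is Nearly Free under Approximate Privacy, but Not under Pure Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Output perturbation trains a model without any privacy mechanism and adds one noise vector at the end. For general convex losses, its known excess risk is polynomially worse than optimal. We study how much of this loss is inherent when the shape of the noise may depend on the data.

Under $(\varepsilon,\delta)$-differential privacy, almost none of it is. For $m$ examples in $d$ dimensions and $\delta=1/m^2$, a deterministic computation followed by a single Gaussian draw has excess risk $O(\sqrt d\log m/(m\varepsilon))$ for every convex Lipschitz loss. This is within $\sqrt{\log m}$ of the best private algorithm, and we prove that Gaussian outputs must lose this factor. More generally, every private algorithm with log-concave outputs can be put in this form.

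Under pure privacy the loss is polynomial. Every elliptical noise, however it adapts to the data, has excess risk $\Omega(d^{5/4}/(m\varepsilon))$, against $O(d/(m\varepsilon))$ for unrestricted algorithms. We attain $\tilde O(d^{4/3}/(m\varepsilon))$.

## 1 Introduction

Optimal algorithms for private convex learning are randomized throughout. They perturb every gradient or sample from an exponential mechanism [BST14, GLL22], or they alternate between optimizing and adding noise [FKT20]. Wu, Li, Kumar, Chaudhuri, Jha and Naughton [WLK+17] argued for a *bolt-on* design instead, in which training is an ordinary computation and all privacy comes from one final perturbation. They analyzed this design for stochastic gradient descent (SGD). They then asked whether, with more passes, it can match the bounds of Bassily, Smith and Thakurta [BST14].

The gap is large. Write
$$\rho=\frac{\sqrt{d\log(1/\delta)}}{m\varepsilon}.$$
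The optimal excess risk for convex Lipschitz losses is of order $\rho$ [BST14, SU16, GLL22]. The best bounds for output perturbation are $\rho^{1/2}$ in general [LR21] and $\rho^{2/3}$ for smooth losses [ZZMW17].

These bounds use spherical noise. Such noise must be large enough to hide the flattest direction of the loss, and it then damages the steepest one. We let the trainer supply a covariance along with the model. The difficulty is that this covariance is itself computed from private data. It must be stable under the change of one record, large enough to hide the motion of the model, and small enough to fit inside the set of good models.

This paper makes the following contributions.

- We show that **one Gaussian draw is optimal up to logarithms** for convex and strongly convex losses, without smoothness (Theorems 2–4). The same construction converts any private algorithm with log-concave outputs (Theorem 5).
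- We prove a **matching lower bound** for Gaussian outputs. We also show that diagonal or data-independent covariances cannot improve the earlier exponents (Theorem 7). In particular, no number of passes lets the Gaussian version of the algorithm of [WLK+17] match [BST14] on smooth convex losses.
- We show that **under pure privacy, no elliptical noise matches [BST14]** (Theorem 8). An extrapolation argument comes within $d^{1/12}$, times logarithms, of this lower bound (Theorem 6).

| Setting | Earlier output perturbation | Our upper bound | Our lower bound | Unrestricted |
|---|---|---|---|---|
| Convex, $\delta=m^{-2}$ | $\rho^{1/2}$ | $\rho\sqrt{\log m}$ | $\rho\sqrt{\log(1/\rho)}$ | $\rho$ |
| Strongly convex, $\delta=m^{-2}$ | $\rho$ | $\rho^2\log m$ | – | $\rho^2$ |
| Convex, $\delta=0$ | $(d/m\varepsilon)^{1/2}$ | $\tilde O(d^{4/3}/m\varepsilon)$ | $d^{5/4}/m\varepsilon$ | $d/m\varepsilon$ |

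*Table 1: Excess empirical risk, with the loss parameters set to 1.*

These results concern accuracy. Our Gaussian trainer runs in polynomial time, but it is much more expensive than a few passes of SGD.

Section 2 gives preliminaries. Section 3 presents and analyzes the algorithms, and Section 4 states the lower bounds. Section 5 discusses related work and Section 6 concludes. Longer proofs are in the appendix.

## 2 Preliminaries

Throughout, $m\ge4$, $0<\varepsilon\le1$ and $\delta\le1/2$. The letters $c,C$ denote positive absolute constants, and $g\sim\mathcal N(0,I_d)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Convex ERM.** Each loss $\ell(\cdot,z)$ is convex and $L$-Lipschitz on $\mathbb R^d$. The hypothesis space $\mathcal W$ is a convex body in the centered ball of radius $R$. For $S=(z_1,\dots,z_m)$, let $L_S=\frac1m\sum_i\ell(\cdot,z_i)$ and $L_S^*=\min_{\mathcal W}L_S$. The excess risk of an output $w$ is $\mathbb EL_S(w)-L_S^*$. The losses are $\gamma$-strongly convex on $\mathcal W$, where $\gamma=0$ is allowed.

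For a convex $L$-Lipschitz $f$, set
$$\hat f(w)=\min_{v\in\mathcal W}\{f(v)+L\|w-v\|\}.$$
This function is convex and $L$-Lipschitz, and it equals $f$ on $\mathcal W$. It dominates both $f(w)$ and $f(\Pi_{\mathcal W}w)$. We prove our risk bounds for $\hat f$, so they hold with or without a final projection onto $\mathcal W$.

**Differential Privacy.** Datasets $S\sim S'$ are neighbors if they differ in one record. An algorithm $A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for all $S\sim S'$ and all events $E$. When $\delta=0$ we write $\varepsilon$-DP.

**Definition 1 (Bolt-on release).** A *trainer* maps a dataset $S$ and a data-independent seed $r$ to a vector $\mu$ and a matrix $\Sigma\succ0$. An *elliptical release* outputs $\mu+\Sigma^{1/2}\kappa$, where $\kappa$ has a fixed, continuous, rotation-invariant density. It is a *Gaussian release* if $\kappa=g$. Privacy is required for every fixed seed.

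The last requirement follows the "randomness one at a time" analysis of [WLK+17]. It prevents the trainer from running a private algorithm internally. The algorithms of [WLK+17] are elliptical releases with $\Sigma$ a fixed multiple of $I$.

**Log-concave Measures.** A random vector is isotropic if it has mean $0$ and covariance $I$. We use one deep result.

**Theorem 1 (Letwin [Let26, Theorem 1.2]).** *If $X$ is isotropic and log-concave and $M$ is symmetric, then $\operatorname{Var}(X^\top MX)\le8\|M\|_F^2$.*

With another constant, this also follows from the recent proofs of the Kannan–Lovász–Simonovits conjecture [BKL26, BaK26]. The next facts are standard.

**Lemma 1.** *Let $\pi\propto e^{-V}$ be a log-concave density on $\mathbb R^d$, and let $q$ be any distribution.*

1. *If $V$ is $a$-strongly convex and $h$ is $b$-Lipschitz, then $\log\mathbb E_\pi e^{h-\mathbb E_\pi h}\le b^2/(2a)$. Hence $\operatorname{Var}_\pi h\le b^2/a$ and $|\mathbb E_qh-\mathbb E_\pi h|\le b\sqrt{2\,\mathrm{KL}(q\|\pi)/a}$.*
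2. *$\mathbb E_qV-\min V\le2d+2\,\mathrm{KL}(q\|\pi)$.*
3. *If $P$ is a polynomial of degree at most 2 and $k\ge2$, then $\|P\|_{L^k(\pi)}\le Ck^2\|P\|_{L^2(\pi)}$.*

Part 1 is in [Led01] and part 3 is in [CW01]. For part 2, normalize so that $V(0)=\min V=0$. Then $V(x/2)\le V(x)/2$ gives $\mathbb E_\pi e^{V/2}\le2^d$, and the Donsker–Varadhan inequality finishes the proof.

## 3 Private Output Perturbation

### 3.1 Algorithms

Both algorithms start from a Gibbs distribution. Given a regularization parameter $\lambda$ with $\lambda+\gamma>0$ and a stability level $G\le1/2$, define on $\mathcal W$
$$\pi_S\propto e^{-V_S},\qquad V_S(w)=\eta\Big(L_S(w)+\frac\lambda2\|w\|^2\Big),\qquad \eta=(\lambda+\gamma)\Big(\frac{mG}{2L}\Big)^2. \tag{1}$$
The trainers only compute integrals, so they are deterministic.

> **Algorithm 1: Gaussian Release**
>
> **Input:** $S,\varepsilon,\delta,\lambda$.
> 1. Set $\Lambda=\log(2dm^2/\delta)$, $G=\varepsilon/(1600\Lambda)$ and $s=1/(64\sqrt\Lambda)$.
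> 2. Compute the mean $\mu_S$ and covariance $\Sigma_S$ of $\pi_S$.
> 3. Return $\mu_S+s\Sigma_S^{1/2}g$.

We state the second algorithm after rescaling to $L=R=1$, with $\gamma=0$. Here $c_0$ is a small absolute constant.

> **Algorithm 2: Purely Private Elliptical Release**
>
> **Input:** $S,\varepsilon$.
> 1. Set $\Lambda=\log(2dm^2/\varepsilon)$, $\nu=d+\lceil14\log m\rceil$, $G=c_0\varepsilon/(\nu\Lambda^{5/2})$ and $s=1/(128\sqrt\Lambda)$.
> 2. Set $T=2\nu^{1/3}$, $p=\nu^{-1/6}$, $\lambda=4\sqrt d/(mG)$, $\lambda_1=\sqrt{d/T}/(mG)$ and $\omega=\lambda_1m^2G^2$.
> 3. For a law $q$ of a pair $(X,X')$, put $Y=TX-(T-1)X'$ and $y_q=\mathbb E_qY$. Among laws with $y_q\in\mathcal W$, let $q_S$ minimize
> $$J_S(q)=\omega\Big(L_S(y_q)+\frac{\lambda_1}2\|y_q\|^2\Big)+\mathrm{KL}(q\,\|\,\pi_S\otimes\pi_S).$$
> 4. Compute the mean $\mu_S$ and covariance $\Sigma_S$ of $U=(1-p)\,y_{q_S}+p\,(X+X')/2$ under $q_S$.
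> 5. Return $\mu_S+s\Sigma_S^{1/2}\kappa$, where $\kappa$ has the Student density proportional to $(\nu+\|\kappa\|^2)^{-(\nu+d)/2}$.

### 3.2 Analysis

**Overview of the Analysis and Key Observations.** Two Gaussians are hard to distinguish only if their covariances are close in *Frobenius* norm after whitening. Bounding one direction at a time would lose a factor $\sqrt d$. Our first observation is that Theorem 1 removes this loss: nearby log-concave measures have nearby moments, with no dependence on the dimension.

The second observation concerns accuracy. Take the Gaussian with the moments of a log-concave measure and shrink it by a logarithmic factor. Every convex Lipschitz function is then essentially no larger under the Gaussian than under the measure.

Pure privacy requires the covariance to change by only about $\varepsilon/d$ per record, which forces a high temperature in (1). The mean, however, may change by about $\varepsilon/\sqrt d$. Algorithm 2 uses this slack. It tilts two hot copies of $\pi_S$ slightly and amplifies their difference by $T$, reaching a far better model than either copy does.

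**From Measures to Moments.**

**Definition 2.** The pair $(\mu',\Sigma')$ is *$(a,b)$-close* to $(\mu,\Sigma)$ if
$$\|\Sigma^{-1/2}(\mu'-\mu)\|\le a\quad\text{and}\quad\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\le b.$$
We say *$u$-close* when $a=b=u$.

**Lemma 2 (Moment stability).** *Let $\pi,\pi'$ be log-concave densities.*

1. *If $\chi^2(\pi'\|\pi)\le v^2\le1$, then the moments of $\pi'$ are $4v$-close to those of $\pi$.*
2. *If $\mathrm{TV}(\pi,\pi')\le\tau\le c$, then they are $C\tau\log^2(1/\tau)$-close.*

**Lemma 3 (Privacy of the noise).** *Suppose that for every ordered pair of neighbors, a trainer's outputs are $(a,b)$-close with $b\le1/2$.*

1. *If $a\le1$ and $\Lambda\ge\log(2/\delta)$, the Gaussian release is $(3a\sqrt\Lambda+3b\Lambda,\ \delta)$-DP.*
2. *The Student release with $\nu\ge d$ is $(a\sqrt\nu+3b\nu)$-DP.*

The next lemma adapts the Gaussian comparison of Bizeul and Klartag [BiK25] from gauges to Lipschitz functions, with an adjustable error.

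**Lemma 4 (Domination).** *Let $X$ be log-concave with compact support, mean $\mu$ and covariance $\Sigma\succ0$. Let $0<\zeta\le1/2$ and $0<s\le1/(64\sqrt{\log(2d/\zeta)})$. For every convex $L$-Lipschitz $f$,*
$$\mathbb Ef(\mu+s\Sigma^{1/2}g)\le\mathbb Ef(X)+\zeta L\sqrt{\operatorname{tr}\Sigma}.$$

Together these give the basic guarantee.

**Lemma 5.** *Algorithm 1 is $(\varepsilon,\delta)$-DP, and its excess risk is at most*
$$\frac{\lambda R^2}2+\frac{8dL^2}{(\lambda+\gamma)m^2G^2}+\frac{L\sqrt{\operatorname{tr}\Sigma_S}}{m^2}. \tag{2}$$

*Proof.* Let $S\sim S'$, and let $h$ be $V_{S'}-V_S$ minus its $\pi_S$-mean. The function $h$ is $(2\eta L/m)$-Lipschitz and $V_S$ is $\eta(\lambda+\gamma)$-strongly convex. By Lemma 1.1 and (1), $\mathbb E_{\pi_S}e^{-2h}\le e^{2G^2}$. By Jensen's inequality, $\mathbb E_{\pi_S}e^{-h}\ge1$. Therefore
$$\chi^2(\pi_{S'}\|\pi_S)\le e^{2G^2}-1\le4G^2. \tag{3}$$
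By Lemma 2.1, the pairs $(\mu_S,s^2\Sigma_S)$ on neighbors are $(8G/s,\,8G)$-close. Lemma 3.1 gives the privacy parameter $3(512+8)G\Lambda\le\varepsilon$.

Lemma 1.2 with $q=\pi_S$ gives $\mathbb E_{\pi_S}L_S-L_S^*\le\lambda R^2/2+2d/\eta$. Now apply Lemma 4 to $\hat L_S$ with $\zeta=m^{-2}$. ∎

#### 3.2.1 Convex Optimization

**Theorem 2.** *With $\lambda=4L\sqrt d/(RmG)$, Algorithm 1 is an $(\varepsilon,\delta)$-DP Gaussian release with excess risk*
$$O\Big(\frac{LR\sqrt d\,\log(dm/\delta)}{m\varepsilon}\Big).$$

*Proof.* Since $\operatorname{tr}\Sigma_S\le R^2$, the bound (2) is at most $4LR\sqrt d/(mG)+LR/m^2$. ∎

#### 3.2.2 Strongly Convex Optimization

**Theorem 3.** *If $\gamma>0$, Algorithm 1 with $\lambda=0$ is $(\varepsilon,\delta)$-DP and has excess risk*
$$O\Big(\frac{L^2d\,\log^2(dm/\delta)}{\gamma m^2\varepsilon^2}\Big).$$

*Proof.* Strong convexity and the Lipschitz bound force $\operatorname{diam}\mathcal W\le2L/\gamma$. So the last term of (2) is at most $2L^2/(\gamma m^2)$. ∎

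#### 3.2.3 Extensions

**Population Risk.** Let $S\sim\mathcal D^m$ and $L_{\mathcal D}=\mathbb E_{z\sim\mathcal D}\,\ell(\cdot,z)$, and take $\gamma=0$.

**Theorem 4.** *With $\lambda=\frac LR\max\{4\sqrt d/(mG),\,1/\sqrt m\}$, the output of Algorithm 1 satisfies*
$$\mathbb EL_{\mathcal D}(w)-\min_{\mathcal W}L_{\mathcal D}=O\Big(\frac{LR}{\sqrt m}+\frac{LR\sqrt d\,\log(dm/\delta)}{m\varepsilon}\Big).$$

*Proof.* By (3), Cauchy–Schwarz and Lemma 1.1, changing one record changes $\mathbb E_{\pi_S}\ell(\cdot,z)$ by at most $2GL/\sqrt{\eta\lambda}=4L^2/(\lambda m)$. Exchanging a training record with a fresh one therefore gives $\mathbb E\,\mathbb E_{\pi_S}(L_{\mathcal D}-L_S)\le4L^2/(\lambda m)$. Also $\mathbb E_{\pi_S}L_S-L_S^*\le\lambda R^2/2+2d/\eta$ and $\mathbb EL_S^*\le\min_{\mathcal W}L_{\mathcal D}$. Add these bounds and apply Lemma 4 to $\hat L_{\mathcal D}$. ∎

**Arbitrary Log-concave Algorithms.** The construction does not need the Gibbs form. It only needs stability in total variation, which every $(\varepsilon_0,\delta_0)$-DP algorithm has with $\tau=\varepsilon_0+\delta_0$.

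**Theorem 5.** *Suppose $A(S)$ has a log-concave density on $\mathcal W$ for every $S$, and $\mathrm{TV}(A(S),A(S'))\le\tau\le c$ for all $S\sim S'$. Run Algorithm 1 with the law of $A(S)$ in place of $\pi_S$. The release is $(C\tau\log^2(1/\tau)\Lambda,\ \delta)$-DP whenever the first parameter is at most 1. For every $S$ and every convex $L$-Lipschitz $f$, its output satisfies*
$$\mathbb Ef(w)\le\mathbb Ef(A(S))+LR/m^2.$$

*Proof.* Privacy follows from Lemmas 2.2 and 3.1. Accuracy follows from Lemma 4. ∎

**Computing the Moments.** The integrals can be estimated with a seed that is made public.

**Proposition 1.** *Suppose records come from a finite set $Z$, and $\mathcal W$ has a membership oracle and contains a known ball of radius $r_0$. For each $\xi\in(0,1/2)$ there is a trainer that uses*
$$\operatorname{poly}\big(m,d,1/\varepsilon,R/r_0,\log(|Z|/\xi\delta)\big)$$
*evaluations of $L_S$, membership queries and arithmetic operations. For all but a $\xi$ fraction of seeds, its Gaussian release satisfies Theorem 2 on all datasets simultaneously.*

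#### 3.2.4 $\varepsilon$-Differential Privacy

The variational problem in Algorithm 2 has a stable and accurate solution.

**Lemma 6 (Extrapolation).** *The minimizer $q_S$ exists, and under it $X$ and $X'$ are independent and log-concave. Moreover:*

1. *$\mathrm{TV}(q_S,q_{S'})\le2G$ for $S\sim S'$.*
2. *$L_S(y_{q_S})-L_S^*\le5\sqrt{d/T}/(mG)$.*
3. *Under $q_S$, both $X$ and $X'$ have excess risk at most $10\sqrt d/(mG)$.*

**Theorem 6.** *Algorithm 2 is an $\varepsilon$-DP elliptical release with excess risk*
$$O\Big(\frac{LR\,(d+\log m)^{4/3}\log^{5/2}(dm/\varepsilon)}{m\varepsilon}\Big).$$

*Proof.* For privacy, let $\Gamma=\operatorname{Cov}(X+X')$ under $q_S$, so that $\Sigma_S=p^2\Gamma/4$. Both $X+X'$ and $Y$ are log-concave. By Lemmas 6.1 and 2.2, their moments on neighbors are $u$-close with $u=CG\log^2(1/G)$.

Independence gives $\operatorname{Cov}(Y)\preceq T^2\Gamma$. Hence
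$$\|\Gamma^{-1/2}(\mu_{S'}-\mu_S)\|\le(1-p)Tu+pu/2\le Tu.$$
The pairs $(\mu_S,s^2\Sigma_S)$ are therefore $(2Tu/(ps),\,u)$-close. Since $2T\sqrt\nu/p=4\nu$, Lemma 3.2 gives a privacy parameter of at most $7u\nu/s$. As $\log(1/G)\le\log(1/c_0)+C\Lambda$, this is at most $\varepsilon$ for small $c_0$.

For accuracy, convexity and Lemma 6 give
$$\mathbb EL_S(U)-L_S^*\le\frac{5\sqrt{d/T}+10p\sqrt d}{mG}\le\frac{15\nu^{1/3}}{mG}.$$
Write $\kappa=\varsigma g$, where $\varsigma=\sqrt{\nu/\chi^2_\nu}$ is independent of $g$. When $\varsigma\le2$, Lemma 4 applies to $U$ and $\hat L_S$ with scale $s\varsigma$ and $\zeta=m^{-2}$. When $\varsigma>2$, use the Lipschitz bound and $\hat L_S(\mu_S)\le\mathbb EL_S(U)$.

We have $\mathbb E\varsigma^2\le2$ and $\Pr[\varsigma>2]\le e^{-0.3\nu}$, so $\mathbb E[\varsigma\mathbf 1_{\varsigma>2}]\le2/m^2$. The release thus has expected loss at most $\mathbb EL_S(U)+3/m^2$. ∎

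## 4 Lower Bounds

In this section $\mathcal W$ is the ball of radius $R$, and the output is exactly the release of Definition 1. The trainer is arbitrary and may be computationally unbounded. We write $\alpha$ for the worst-case excess risk over convex $L$-Lipschitz losses.

### 4.1 Gaussian Noise

**Theorem 7.** *Let $d\ge2$ and $0<\delta\le\varepsilon^2/100$. Every $(\varepsilon,\delta)$-DP Gaussian release satisfies the following.*

1. *$\alpha\ge cLR\min\{1,\ \rho\sqrt{\log(e+1/\rho)}\}$, even for $(L/R)$-smooth losses.*
2. *If $\Sigma$ is always diagonal, or does not depend on $S$, then $\alpha\ge cLR\min\{1,\rho^{1/2}\}$. For $(L/R)$-smooth losses the bound is $cLR\min\{1,\rho^{2/3}\}$.*

Theorems 2 and 7 determine the minimax rate for the choice $\delta=1/m^2$ made in [WLK+17].

**Corollary 1.** *Let $\delta=1/m^2$, $d\ge2$ and $\sqrt d/\varepsilon\le m^{0.99}$, with $m$ larger than an absolute constant. The minimax excess risk of Gaussian releases is*
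$$\Theta\Big(\frac{LR\sqrt d\,\log m}{m\varepsilon}\Big).$$

### 4.2 Elliptical Noise under Pure Privacy

**Theorem 8.** *Let $d\ge C$ and $m\ge d^2/\varepsilon$. Every $\varepsilon$-DP elliptical release has*
$$\alpha\ge\frac{cLR\,d^{5/4}}{m\varepsilon}.$$
*This holds already for linear regression with the absolute loss.*

The proof shows that pure privacy freezes the shape of the noise across $d/(10\varepsilon)$ changed records. So whatever noise lets a coordinate move on one dataset is still present on nearby datasets that penalize that coordinate heavily.

## 5 Related Work

Output perturbation for ERM goes back to Chaudhuri, Monteleoni and Sarwate [CMS11]. It was developed for iterative solvers in [WLK+17, ZZMW17, LR21]. Feldman, Koren and Talwar [FKT20] reach optimal population risk by repeating it a logarithmic number of times.

Sampling from (1) is a regularized exponential mechanism [MT07]. Gopi, Lee and Liu [GLL22] proved its optimality, and our estimates on $\pi_S$ are simple forms of theirs. The penalty that Algorithm 2 places on $y_q$ is a Cramér transform, as in the entropic barrier of Bubeck and Eldan [BE15].

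Data-dependent noise scales appear in smooth sensitivity [NRS07]. Gaussians with data-dependent covariance are used for private mean and covariance estimation [BGS+21, AKT+23]. Reimherr and Awan [RA19] study elliptical noise, including Student noise. Lemma 3 is a calculation of the kind found in these works. To our knowledge, no earlier work gives a stable covariance that achieves near-optimal risk for all convex losses.

The proof of Lemma 4 follows Bizeul and Klartag [BiK25], who build on Eldan's stochastic localization [Eld13]. Theorem 7 uses the fingerprinting identity of [DSS+15]. The volume estimates in Theorem 8 are related to the packing method [HT10].

## 6 Conclusion and Future Work

For convex Lipschitz losses, postponing all noise to one final Gaussian draw costs a factor $\Theta(\sqrt{\log m})$ in the regime of Corollary 1. Under pure privacy, one elliptical draw costs a power of the dimension.

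Two questions remain open. We have not determined the exponent of $d$ in the pure rate, which lies between $5/4$ and $4/3$. We also do not know whether a suitable mean and covariance can be computed in a constant number of passes of an unmodified SGD routine.

## References

- [AKT+23] D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust and optimal. STOC 2023.
- [BaK26] K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- [BE15] S. Bubeck, R. Eldan. The entropic barrier. COLT 2015.
- [BGS+21] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.
- [BiK25] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
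- [BKL26] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
- [CMS11] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
- [FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
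- [GLL22] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT 2022.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- [Let26] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
- [LR21] A. Lowy, M. Razaviyayn. Output perturbation for differentially private convex optimization: faster and more general. arXiv:2102.04704.
- [LV06] L. Lovász, S. Vempala. Fast algorithms for logconcave functions. FOCS 2006.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
- [RA19] M. Reimherr, J. Awan. Elliptical perturbations for differential privacy. NeurIPS 2019.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
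- [WLK+17] X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha, J. Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. SIGMOD 2017. arXiv:1606.04722.
- [ZZMW17] J. Zhang, K. Zheng, W. Mou, L. Wang. Efficient private ERM for smooth objectives. IJCAI 2017.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

Change coordinates so that $\pi$ is isotropic. Suppose that for some $v\le1$, every polynomial $P$ of degree at most 2 with $\mathbb E_\pi P=0$ satisfies
$$|\mathbb E_{\pi'}P|\le v\|P\|_{L^2(\pi)}. \tag{4}$$
Linear $P$ give $\|\mu'\|\le v$. Taking $P=x^\top Mx-\operatorname{tr}M$ and using Theorem 1 gives $\|\Sigma'+\mu'\mu'^\top-I\|_F\le\sqrt8\,v$. So $\|\Sigma'-I\|_F\le\sqrt8\,v+v^2\le4v$.

In part 1, (4) is the Cauchy–Schwarz inequality.

For part 2, the measure $(\pi'-\pi)_+$ is dominated by $\pi'$ and has mass at most $\tau$. By Cauchy–Schwarz and Lemma 1.3,
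$$\mathbb E_{\pi'}P^2\le\mathbb E_\pi P^2+\sqrt\tau\,\|P\|_{L^4(\pi')}^2\le\mathbb E_\pi P^2+C\sqrt\tau\,\mathbb E_{\pi'}P^2.$$
Hence $\|P\|_{L^2(\pi')}\le2\|P\|_{L^2(\pi)}$ when $\tau\le c$. Now apply Hölder's inequality to both parts of $\pi'-\pi$, with $k=\log(1/\tau)$:
$$|\mathbb E_{\pi'}P-\mathbb E_\pi P|\le\tau^{1-1/k}\big(\|P\|_{L^k(\pi)}+\|P\|_{L^k(\pi')}\big)\le C\tau k^2\|P\|_{L^2(\pi)}.$$
This is (4) with $v=C\tau\log^2(1/\tau)$. ∎

### A.2 Proof of Lemma 3

After an affine change of coordinates, the two pairs are $(0,I)$ and $(v,I+B)$, with $\|v\|\le a$ and $\|B\|_F\le b$.

*Part 1.* At the point $v+(I+B)^{1/2}g$, the log-ratio of the second density to the first is
$$\tfrac12\|v\|^2+\langle(I+B)^{1/2}v,g\rangle+\tfrac12(g^\top Bg-\operatorname{tr}B)+\tfrac12\big(\operatorname{tr}B-\log\det(I+B)\big).$$
The last term is at most $b^2/2$. The second exceeds $a\sqrt{3\Lambda}$ with probability at most $e^{-\Lambda}$. The third exceeds $b\sqrt\Lambda+b\Lambda$ with probability at most $e^{-\Lambda}$ [BLM13, Example 2.12]. Since $\Lambda\ge1$, the log-ratio is at most $3a\sqrt\Lambda+3b\Lambda$ except with probability $\delta$.

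*Part 2.* The function $x\mapsto\log(\nu+\|x\|^2)$ is $\nu^{-1/2}$-Lipschitz. Multiplying its argument by $(I+B)^{-1/2}$ changes it by at most $2b$. Also $\frac12|\log\det(I+B)|\le db$. So the log-ratio is everywhere at most
$$db+\frac{\nu+d}2\Big(\frac a{\sqrt\nu}+2b\Big)\le a\sqrt\nu+3b\nu.\qquad∎$$

### A.3 Proof of Lemma 4

Let $\pi$ be the law of $\Sigma^{-1/2}(X-\mu)$, and let $\tilde f(x)=f(\mu+\Sigma^{1/2}x)$.

Stochastic localization [Eld13; BiK25, Section 2] provides random log-concave measures $(\pi_t)_{t\ge0}$ with $\pi_0=\pi$. For each continuous $\varphi$, the process $\int\varphi\,d\pi_t$ is a bounded martingale. The mean $a_t$ and covariance $A_t$ satisfy
$$da_t=A_t\,dB_t,\qquad dA_t=\sum_iH_{i,t}\,dB_{i,t}-A_t^2\,dt.$$
Here $B$ is a Brownian motion, and $H_{i,t}=\mathbb E_{\pi_t}[W_i\,WW^\top]$ with $W=x-a_t$.

Put $t_0=4s^2$, and let $\tau$ be the first time at which $\|A_t-I\|=1/2$.

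*Step 1: third moments.* Fix $t\le\tau$ and a unit vector $v$, and let $M=\mathbb E_{\pi_t}[\langle W,v\rangle WW^\top]$. By symmetry of third moments, $v^\top(\sum_iH_{i,t}^2)v=\|M\|_F^2$. By Theorem 1,
$$\|M\|_F^2=\operatorname{Cov}\big(\langle W,v\rangle,\,W^\top MW\big)\le\sqrt8\,\|A_t\|^{3/2}\|M\|_F.$$
Since $\|A_t\|\le3/2$, we get $\sum_iH_{i,t}^2\preceq27I$.

*Step 2: $\Pr[\tau\le t_0]\le\zeta$.* Let $N_t=\sum_i\int_0^{t\wedge\tau}H_i\,dB_i$. This process is bounded on $[0,t_0]$. The second derivative of $\operatorname{tr}e^N$ in a direction $H$ is at most $\operatorname{tr}(e^NH^2)$. So Itô's formula and Grönwall's inequality give
$$\mathbb E\operatorname{tr}e^{\pm\theta N_{t_0}}\le d\,e^{16\theta^2t_0}.$$
The drift of $A$ up to time $t_0\wedge\tau$ has norm at most $9t_0/4\le1/4$. Thus $\tau\le t_0$ implies $\|N_{t_0}\|\ge1/4$. Markov's inequality with $\theta=1/(128t_0)$ bounds the probability of this by $2d\,e^{-1/(1024t_0)}\le\zeta$.

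*Step 3: comparison.* Let $u(t,x)=\mathbb E\tilde f(x+\frac12\sqrt{t_0-t}\,g)$. For $t<t_0$ it is smooth and convex in $x$, with $\partial_tu=-\frac18\Delta u$. Before time $\tau$, the drift of $u(t,a_t)$ is
$$\tfrac12\operatorname{tr}\big(\nabla^2u\,(A_t^2-I/4)\big)\ge0.$$
Stop at $t\wedge\tau$ and let $t\uparrow t_0$. By bounded convergence,
$$\mathbb E\tilde f(sg)=u(0,0)\le\mathbb Eu(t_0\wedge\tau,a_{t_0\wedge\tau})\le\mathbb E\tilde f(a_{t_0\wedge\tau})+\zeta L\sqrt{\operatorname{tr}\Sigma}.$$
The last step uses the Lipschitz bound on the event $\tau<t_0$. Finally, Jensen's inequality and optional stopping give
$$\mathbb E\tilde f(a_{t_0\wedge\tau})\le\mathbb E\int\tilde f\,d\pi_{t_0\wedge\tau}=\mathbb Ef(X).\qquad∎$$

### A.4 Proof of Proposition 1

In Algorithm 1, divide $G$ by a large constant and halve the noise scale. Put $u=\min\{G,m^{-2}\}$ and $\xi'=\xi|Z|^{-m}$. Use the seed to draw $n$ independent samples, each within total variation $\xi'/(2n)$ of $\pi_S$. This takes polynomially many oracle calls and operations per sample [LV06]. Return the empirical mean $\hat\mu$ and covariance $\hat\Sigma$.

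For exact samples in whitened coordinates, each empirical first or second moment is an average of independent polynomials of degree at most 2. By Lemma 1.3 and the Marcinkiewicz–Zygmund inequality, its error has $L^k$ norm at most $Ck^{5/2}/\sqrt n$. Take $k=\log(8d^2/\xi')$ and a large enough $n=\operatorname{poly}(d,1/u,k)$. By Markov's inequality, the estimates are $u$-close to $(\mu_S,\Sigma_S)$ except with probability $\xi'$, including the sampler's error. A union bound covers all $|Z|^m$ datasets.

For a good seed, the estimates on neighbors are $CG$-close, so Lemma 3.1 gives privacy. Also $\|\hat\mu-\mu_S\|\le R/m^2$ and $\hat\Sigma/4\preceq\Sigma_S$. By Jensen's inequality, the expected loss exceeds that of $\mu_S+s\Sigma_S^{1/2}g$ by at most $LR/m^2$. ∎

### A.5 Proof of Lemma 6

The parameters satisfy $\eta=\sqrt d\,mG$, $\eta\lambda=4d$ and $\omega\lambda_1=d/T$. Write $F_S=L_S+\frac{\lambda_1}2\|\cdot\|^2$.

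*The minimizer.* Let $\Psi(\theta)=\log\mathbb E_{\pi_S\otimes\pi_S}e^{\langle\theta,Y\rangle}$, with convex conjugate $\Psi^*$. As for any compactly supported density, $\nabla\Psi$ is a diffeomorphism onto the interior of the convex support, with inverse $\nabla\Psi^*$. Here the support is $T\mathcal W-(T-1)\mathcal W$, and its interior contains $\mathcal W$.

Let $y$ minimize $\omega F_S+\Psi^*$ over $\mathcal W$, and put $\theta=\nabla\Psi^*(y)$. Define $q_S\propto e^{\langle\theta,Y\rangle}\,\pi_S\otimes\pi_S$. Then $y_{q_S}=y$, and $q_S$ is a product of two linear tilts of $\pi_S$. In particular, its potential is $\eta\lambda$-strongly convex.

By first-order optimality, $y$ minimizes $\omega F_S+\langle\theta,\cdot\rangle$ over $\mathcal W$. For any $q$,
$$\mathrm{KL}(q\|\pi_S\otimes\pi_S)=\mathrm{KL}(q\|q_S)+\langle\theta,y_q\rangle-\Psi(\theta).$$
By strong convexity of $F_S$, every feasible $q$ therefore satisfies
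$$J_S(q)-J_S(q_S)\ge\mathrm{KL}(q\|q_S)+\frac{\omega\lambda_1}2\|y_q-y\|^2. \tag{5}$$
So $q_S$ is the unique minimizer.

*Part 1.* Let $q=q_S$ and $q'=q_{S'}$. Put $\Delta=\|y_q-y_{q'}\|$ and $D=\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q)$. Both densities are bounded above and below on $\mathcal W^2$, so $D$ is finite.

Let $h=V_S-V_{S'}$ and $H(x,x')=h(x)+h(x')$. Add (5) for $(S,q')$ to (5) for $(S',q)$. The normalizing constants cancel, and we obtain
$$D+\omega\lambda_1\Delta^2\le\frac{2\omega}m\Delta+|\mathbb E_{q'}H-\mathbb E_qH|.$$
The function $H$ is $(2\sqrt2\,\eta/m)$-Lipschitz, so Lemma 1.1 bounds the last term by $2G\sqrt D$. Also
$$\frac{2\omega}m\Delta-\omega\lambda_1\Delta^2\le\frac\omega{\lambda_1m^2}=G^2.$$
Thus $D\le G^2+2G\sqrt D$, so $\sqrt D\le3G$. Pinsker's inequality gives $\mathrm{TV}(q,q')\le\sqrt D/2\le2G$.

*Part 2.* Let $w^*$ minimize $L_S$ over $\mathcal W$. Then
$$\eta L_S^*\le\min V_S\le V_S(w^*)\le\eta L_S^*+2d. \tag{6}$$
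Draw $X_0,X'$ independently from $\pi_S$, and set $X=(1-1/T)X_0+w^*/T$. The law $q^*$ of $(X,X')$ has $y_{q^*}=w^*$. By a change of variables, convexity and (6),
$$\mathrm{KL}(q^*\|\pi_S\otimes\pi_S)=-d\log(1-1/T)+\mathbb E[V_S(X)-V_S(X_0)]\le\frac{4d}T.$$
So $J_S(q_S)\le J_S(q^*)\le\omega L_S^*+5d/T$. It follows that
$$L_S(y_{q_S})-L_S^*\le\frac{5d}{T\omega}=5\lambda_1,\qquad\mathrm{KL}(q_S\|\pi_S\otimes\pi_S)\le\frac{5d}T\le3d.$$

*Part 3.* By Lemma 1.2, each marginal of $q_S$ has $\mathbb EV_S\le\min V_S+8d$. With (6), its excess risk is at most $10d/\eta=10\sqrt d/(mG)$. ∎

### A.6 Proof of Theorem 7

By scaling, take $R=1$ and $L=3$. We may assume that $\alpha$ is below a small constant.

*Step 1: the mean moves slowly.* We claim that for every seed, all neighbors $S\sim S'$ and every vector $v$,
$$|\langle\mu_{S'}-\mu_S,v\rangle|\le\varepsilon_1\sqrt{v^\top\Sigma_Sv},\qquad\varepsilon_1=\frac{C\varepsilon}{\sqrt{\log(1/\delta)}}. \tag{7}$$
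Project onto $v$ and normalize, so that the two laws are $\mathcal N(0,1)$ and $\mathcal N(b,t^2)$ with $b\ge0$. Let $\bar\Phi$ be the Gaussian tail, and choose $u$ with $\bar\Phi(u)=2\sqrt\delta$. Then $u\ge c\sqrt{\log(1/\delta)}$ and $\delta\le\varepsilon\bar\Phi(u)/2$.

Use the event $\{x>u+b\}$ if $t\ge1$, and the event $\{x<-u\}$ otherwise. In both cases privacy gives
$$\bar\Phi(u)\le e^\varepsilon\bar\Phi(u+b)+\delta\le\big(e^{\varepsilon-ub}+\varepsilon/2\big)\bar\Phi(u).$$
Since $1-\varepsilon/2\ge e^{-\varepsilon}$, we get $b\le2\varepsilon/u$. This proves (7).

*Step 2: the instance.* Fix orthonormal vectors $f_1,\dots,f_n$ with $n\ge d/3$. Let $Q$ be the cube in their span with coordinates in $[-n^{-1/2},n^{-1/2}]$. Let $\psi(t)=t^2/2$ for $0\le t\le1$ and $\psi(t)=t-1/2$ for $t>1$.

Draw $p$ uniformly from $Q$. Let $N=\lceil72\alpha m\rceil\le m/2$. Given $p$, draw vertices $x_1,\dots,x_N$ of $Q$ with mean $p$ and all coordinates independent. The dataset has two kinds of records.

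- Record $i\le N$ has the loss $4\psi(\|w\|/2)-\langle x_i,w\rangle$.
- The other records have the *wall* loss $\operatorname{dist}(w,Q)$. In the smooth case they have $\psi(\operatorname{dist}(w,Q))$ instead.

All losses are convex and 3-Lipschitz, and in the smooth case they are 1-smooth. The global minimizer is $\bar x=\frac1N\sum_ix_i\in Q$. The excess loss at $w$ is at least
$$\frac Nm\,\psi(\|w-\bar x\|)+\frac12\,\mathrm{wall}(w). \tag{8}$$
By Jensen's inequality, $\mathbb E\|\mu_S-\bar x\|\le1/6$.

*Step 3: the noise is large.* Differentiate in each coordinate of $p$ and integrate by parts. This gives the fingerprinting identity
$$\sum_{i\le N}\mathbb E\langle\mu_S,x_i-p\rangle=2\,\mathbb E\langle\mu_S,p\rangle.$$
The right side is at least $2(1/3-1/6)=1/3$, because $\mathbb E\langle\bar x,p\rangle=1/3$ and $\|p\|\le1$.

Let $S^i$ be $S$ with $x_i$ resampled. Given $p$, $S^i$ and the seed, the vector $x_i-p$ is centered with covariance at most $\frac1n\sum_jf_jf_j^\top$. Put $\sigma^2=\sum_jf_j^\top\Sigma_Sf_j$. Applying (7) at $S^i$, which has the same law as $S$, bounds each summand by $\varepsilon_1\mathbb E\sigma/\sqrt n$. Therefore
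$$N\,\mathbb E\sigma\ge c\,m\rho.$$
Now $m\rho\ge1$, and each upper bound on $\mathbb E\sigma$ below tends to $0$ with $\alpha$. So $N\ge2$, and hence $N\le144\alpha m$. We conclude that
$$\alpha\,\mathbb E\sigma\ge c\rho. \tag{9}$$

*Step 4: part 1.* Take $f_j=e_j$, $n=d$ and the smooth wall. By (8), $\mathbb E\operatorname{dist}(w,Q)\le2\sqrt\alpha$.

Condition on $S$ and the seed. The function $\operatorname{dist}(\cdot,Q)$ is even and convex, so centering the Gaussian can only lower its expectation. Let $\phi(u)=\mathbb E(|g_1|-u)_+$ and $\sigma_j^2=(\Sigma_S)_{jj}$. The coordinates with $\sigma_j^2\ge\sigma^2/(2d)$ carry at least half of $\sigma^2$. By Jensen's inequality,
$$\mathbb E[\operatorname{dist}(w,Q)\mid S,r]\ge\Big(\sum_j\sigma_j^2\,\phi\big(1/(\sigma_j\sqrt d)\big)^2\Big)^{1/2}\ge\frac\sigma{\sqrt2}\,\phi(\sqrt2/\sigma).$$
Choose $\sigma_0=C/\sqrt{\log(1/\alpha)}$ so that $\phi(\sqrt2/\sigma_0)\ge c\alpha^{1/4}$. Splitting on whether $\sigma\le\sigma_0$ gives
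$$\mathbb E\sigma\le\sigma_0+C\alpha^{1/4}\le C/\sqrt{\log(1/\alpha)}.$$
By (9), $\alpha\ge c\rho\sqrt{\log(1/\alpha)}$. Part 1 follows by considering $\alpha\ge\sqrt\rho$ and $\alpha<\sqrt\rho$ separately.

*Step 5: part 2.* Any Gaussian vector with total variance $\sigma^2$ has expected norm at least $\sqrt{2/\pi}\,\sigma$. Take $n=\lfloor d/2\rfloor$ and $f_j=(e_{2j-1}+e_{2j})/\sqrt2$.

If $\Sigma$ is diagonal, its total variance along the vectors $(e_{2j-1}-e_{2j})/\sqrt2$ also equals $\sigma^2$. These vectors are orthogonal to $Q$, so $\mathbb E\sigma\le C\,\mathbb E\operatorname{dist}(w,Q)$. By (8), $\mathbb E\sigma\le C\alpha$ for the nonsmooth wall and $\mathbb E\sigma\le C\sqrt\alpha$ for the smooth wall.

If $\Sigma$ does not depend on $S$, the same two bounds follow from the dataset whose losses all equal $\|w\|$, or $\psi(\|w\|)$ in the smooth case.

In either case (9) gives $\alpha^2\ge c\rho$ for nonsmooth losses and $\alpha^{3/2}\ge c\rho$ for smooth ones. ∎

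### A.7 Proof of Theorem 8

Take $L=R=1$ and fix the seed. Rescale $\kappa$ so that $\Pr[\|\kappa\|\le1]=1/2$. Let $p_S$ be the density of the output, and put $\|x\|_S=\|\Sigma_S^{-1/2}x\|$. Then $p_S(x)$ depends only on $\|x-\mu_S\|_S$.

The densities are continuous, so privacy bounds their ratios pointwise. Let $K=\lfloor d/(10\varepsilon)\rfloor$, and let $S$ and $\bar S$ differ in at most $K$ records. Then $p_S$ and $p_{\bar S}$ agree within a factor $e^{d/10}$.

*Step 1: the ratio $\|x\|_{\bar S}/\|x\|_S$ varies by a factor less than 2.* Choose coordinates in which $\mu_S=0$ and $\|\cdot\|_S$ is Euclidean. Suppose unit vectors $e,e'$ satisfy $\|e\|_{\bar S}\ge2\|e'\|_{\bar S}$.

Fix $t>0$. One of the points $x=\pm te$ has $\|x-\mu_{\bar S}\|_{\bar S}\ge t\|e\|_{\bar S}$. Consider the $\|\cdot\|_{\bar S}$-sphere about $\mu_{\bar S}$ through $x$. It contains $\mu_{\bar S}\pm t'e'$ for some $t'\ge2t$, so it contains a point of norm at least $2t$. Being connected, it contains a point of norm exactly $2t$.

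The density $p_{\bar S}$ is constant on this sphere, and $p_S$ is radial. So $p_S(2x)\ge e^{-d/5}p_S(x)$ for every $x\ne0$. Integrating gives $2^{-d}\ge e^{-d/5}$, a contradiction.

*Step 2: the mean moves slowly relative to the noise at $\bar S$.* Let $S'\sim S$, and suppose $v=\mu_{S'}-\mu_S\ne0$. Reflect first through $\mu_S$ and then through $\mu_{S'}$:
$$p_S(x)=p_S(2\mu_S-x)\le e^\varepsilon p_{S'}(2\mu_S-x)=e^\varepsilon p_{S'}(x+2v)\le e^{2\varepsilon}p_S(x+2v).$$
By the symmetry of $p_S$, the same holds for every translation of $\|\cdot\|_S$-length $2\|v\|_S$.

Let $n=\max\{2,\lceil1/\|v\|_{\bar S}\rceil\}$. If $\|y\|_{\bar S}\le1$, then Step 1 gives $\|y\|_S\le2n\|v\|_S$. So $y$ is a sum of $n$ such translations, and
$$p_{\bar S}(\mu_{\bar S}+2y)\ge e^{-2n\varepsilon-d/5}\,p_{\bar S}(\mu_{\bar S}+y).$$
Integrating over $\|y\|_{\bar S}\le1$ gives $2^{-d}\ge\frac12e^{-2n\varepsilon-d/5}$. Hence $n\ge d/(5\varepsilon)>2$, and so $\|v\|_{\bar S}\le10\varepsilon/d$.

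Rotation invariance gives $\mathbb E|\kappa_1|\ge1/(4\sqrt d)$. By symmetry of the noise, the output $w$ on $\bar S$ has $\mathbb E_{\bar S}|w_j|\ge\sqrt{(\Sigma_{\bar S})_{jj}}/(4\sqrt d)$. Since $|v_j|\le\|v\|_{\bar S}\sqrt{(\Sigma_{\bar S})_{jj}}$, we obtain
$$|(\mu_{S'}-\mu_S)_j|\le\frac{40\varepsilon}{\sqrt d}\,\mathbb E_{\bar S}|w_j|. \tag{10}$$

*Step 3: the instance.* Let $k=\lceil d^{3/4}/\varepsilon\rceil$, which is at most $K$ for large $d$. Reserve a block of $K$ positions for each coordinate $j$. This is possible because $dK\le m$. Each block is independently and uniformly in one of three states.

- In state $+$, it has $k$ records with loss $|w_j-d^{-1/2}|$.
- In state $-$, the same $k$ positions have loss $|w_j+d^{-1/2}|$.
- In state $0$, all $K$ positions have loss $|w_j|$.

Every other position has loss zero. Each such dataset has a minimizer of loss zero in the unit ball.

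Fix $j$ and the other blocks. Let $S^+,S^-,S^0$ be the three resulting datasets. Let $e_j^+,e_j^-,e_j^0$ be the expected loss, in each of them, of one nonzero record of block $j$.

There is a path of $k$ replacements from $S^-$ to $S^+$, and all of it lies within $K$ records of $S^0$. Sum (10) along this path with $\bar S=S^0$. By Jensen's inequality, $(\mu_{S^\pm})_j$ is within $e_j^\pm$ of $\pm d^{-1/2}$. Therefore
$$\frac2{\sqrt d}\le e_j^++e_j^-+\frac{40k\varepsilon}{\sqrt d}\,e_j^0.$$
Multiply by $k$ and use $k^2\varepsilon/\sqrt d\le CK$. This gives
$$k\,e_j^++k\,e_j^-+K\,e_j^0\ge\frac{ck}{\sqrt d}.$$
The left side is three times the expected total loss of block $j$, given the other blocks and the seed. Average over both and sum over $j$:
$$m\alpha\ge c\,k\sqrt d\ge c\,d^{5/4}/\varepsilon.\qquad∎$$
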